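# IDENTIFYING WHAT ACTIONS READ AND CHANGE THROUGH MAXIMAL CLIQUES

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model can predict well with learned variables that mix the true state. A recent theorem shows that two labels can survive such mixing: whether the behavior policy reads a variable, and whether its actions change it. The theorem applies to models with the sparsest dependence graph on the next state. Its existing proof tracks individual Jacobian entries through a second-order expansion, a pointwise permutation, and a case analysis. We give a shorter, self-contained proof of the full theorem that uses none of these. At a critical point, a Hessian changes coordinates by congruence. Applied to log-likelihood ratios, this fact and a dimension count show that every maximal clique of the graph is recovered as a block. Effect labels then follow by intersecting cliques, and read labels by taking their union. The proof needs two derivatives instead of three, and it yields read labels for some variables outside the original guarantee.

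## 1 Introduction

A world model trained on logged pushes of a cup can forecast the cup's motion without storing position, velocity, and contact force separately. Auditing the model requires more than a forecast. One wants to know which state variables the logged policy consults (the *read set*) and which ones respond to the push (the *effect set*). Anonymous (2026, Theorem 1), called *the source* below, proves that both labels are identifiable on explicit subsets of the variables. These subsets are determined by the conditional-independence graph of the next state.

Existing arguments (Appendix D) work one Jacobian entry at a time. Zhang et al. (2024) expand a mixed derivative of a log density and deduce that certain products of entries vanish. They then extract a permutation from the Jacobian, prove that it is a graph isomorphism, and locate the remaining zeros. The source adapts this method to logged actions, and inverts the resulting row and column restrictions to obtain its two guarantees. Yet the effect guarantee concerns only a coordinate line, and the read guarantee only that line and its complementary hyperplane. This suggests a question:

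*Can these lines and hyperplanes be recovered directly, without first matching the two graphs vertex by vertex?*

We show that they can. The transition laws determine a linear space of Hessians. Its rank-one members trace out one coordinate subspace for each maximal clique. The required lines are intersections of these subspaces, and the required hyperplanes are sums of them. Appendices A–C give the complete proof, which assumes no lemma of the source and no other identifiability result.

## 2 Problem Formulation

We use the source's model and assumptions, except that we require $C^2$ wherever it requires $C^3$. Write $n$ for the dynamic dimension and $[n]=\{1,\dots,n\}$. A subscript $-k$ deletes coordinate $k$.

**Interaction model.** The static state $S$ takes values in a connected open set $\mathcal S\subseteq\mathbb R^{n_s}$, which is a single point if $n_s=0$. The dynamic state $D_t$ takes values in a product $\mathcal D=\prod_{k\in[n]}\mathcal D_k$ of open intervals. Put $\Omega=\mathcal S\times\mathcal D$. The log records frames $g_I(S,D_t)$ and actions
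$$A_t=g_A\big(m^A\odot[S,D_t],\,\varepsilon_t\big),$$
where $m^A$ is a fixed selector and $\varepsilon_t$ is independent of $(S,D_t)$. Given a *context* $(S,D_t,A_t)=(s,u,a)$, the next state $D_{t+1}$ has density $K_{s,a}(x\mid u)$ on $\mathcal D$. We fix a jointly measurable version of this kernel and write $p_k(x_k\mid s,u,a)$ for its marginals.

**Definition 1 (Read and effect sets).**
$$S_{\rm read}=\{k\in[n]:m^A_{n_s+k}\ne0\},\qquad S_{\rm effect}=\{k\in[n]:\nabla_a p_k(x_k\mid s,u,a)\not\equiv0\}.$$

**Process conditions.** Conditionally on $S$, the process is a stationary first-order Markov process. The state has a positive density on $\Omega$. Given any state, the action has a positive density on one fixed open set $\mathcal A$. For almost every context, $K_{s,a}(\cdot\mid u)$ is positive and $C^2$ on $\mathcal D$.

## 3 Identifying both roles from maximal cliques

### 3.1 What each label requires

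The effect label of variable $i$ is a property of its next-step marginal. It passes to learned variable $j$ if, at each static value, that variable is a smooth invertible recoding of $x_i$.

The read label compares the action law given the whole state with the action law given everything except $x_i$. It passes to $j$ if deleting $j$ from the learned state leaves the same information as deleting $i$ from the true state.

We obtain the first property from the maximal cliques that contain $i$, and the second from those that omit it.

### 3.2 Assumptions and selection criterion

**Assumption 1 (Observations and candidates).** The map $g_I$ is a $C^2$ diffeomorphism from $\Omega$ onto an embedded $C^2$ submanifold $\mathcal I$. A *candidate* is a model with the same static and dynamic dimensions and the same law of frames and actions, subject to three requirements:

- Its observation map $\hat g_I$ is a $C^2$ diffeomorphism from an open set $\hat\Omega$ onto $\mathcal I$.
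- Applying $\hat g_I^{-1}$ to each frame gives its variables $(\hat S,\hat D_t)$, with $\hat S$ constant along trajectories.
- Every nonempty fiber $\{y:(\hat s,y)\in\hat\Omega\}$ is connected.

The true model is among the candidates.

**Union graph.** Distinct vertices $k,l\in[n]$ are nonadjacent in the *union graph* $G$ exactly when
$$D_{t+1,k}\perp D_{t+1,l}\mid\big(D_{t+1,-\{k,l\}},S,D_t,A_t\big).$$
Equivalently, for almost every context, coordinates $k$ and $l$ are independent given the others under $K_{s,a}(\cdot\mid u)$. The same definition in the learned variables gives $\hat G$. We write $\mathcal E(G)$ for the edge set.

**Assumption 2 (Distributional variation).** Let $v_{s,x}(u,a)\in\mathbb R^{2n+|\mathcal E(G)|}$ list the following $x$-derivatives of $\log K_{s,a}(x\mid u)$: all first derivatives, all pure second derivatives, and the mixed second derivatives along edges of $G$. There is a measurable $\mathcal S_0$ with $P(S\in\mathcal S_0)=1$ such that the following holds for all $s\in\mathcal S_0$ and $x\in\mathcal D$. If $c^{\mathsf T}v_{s,x}$ is Lebesgue-almost everywhere constant on $\mathcal D\times\mathcal A$, then $c=0$.

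**Selection criterion (Fewest edges).** A candidate is *selected* if it minimizes $|\mathcal E(\hat G)|$. Since the true model competes, a selected candidate satisfies $|\mathcal E(\hat G)|\le|\mathcal E(G)|$.

**Assumption 3 (Role conditions).**

(i) *Read-faithfulness.* $I(A_t;D_{t,k}\mid S,D_{t,-k})>0$ for every $k\in S_{\rm read}$.

(ii) *Effect regularity.* Each $p_k(x_k\mid s,u,a)$ is $C^1$ in $a\in\mathcal A$ at every $(s,u,x_k)$.

### 3.3 Partial identification of both roles

The *intimate set* $\Psi_G(i)$ consists of those neighbors of $i$ that are adjacent to all its other neighbors. The two guarantee ranges are
$$U_\Psi=\{i:\Psi_G(i)=\varnothing\},\qquad U_{\rm sep}=\{i\in U_\Psi: i\notin\Psi_G(r)\text{ for all }r\ne i\}.$$
The learned read set is $\hat S_{\rm read}=\{j:I(A_t;\hat D_{t,j}\mid\hat S,\hat D_{t,-j})>0\}$. As in the source, the learned marginals $\hat p_j$ refer to the version of the candidate kernel obtained by pushing $K$ forward through the encoder.

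**Theorem 1 (Partial role identification; Anonymous, 2026).** *Assume the model of Section 2 and Assumptions 1 and 2. For every selected candidate there is an injection $\iota:U_\Psi\to[n]$, independent of the static value, such that $\hat D_{t,\iota(i)}=T_{i,S}(D_{t,i})$ for scalar diffeomorphisms $T_{i,s}$. Under Assumption 3(ii),*
$$\{j\in\iota(U_\Psi):\nabla_a\hat p_j(\hat x_j\mid\hat s,\hat u,a)\not\equiv0\}=\iota(S_{\rm effect}\cap U_\Psi).\tag{1}$$
*Under Assumption 3(i), the same injection satisfies*
$$\hat S_{\rm read}\cap\iota(U_{\rm sep})=\iota(S_{\rm read}\cap U_{\rm sep}).\tag{2}$$

**Why maximal cliques?** Let $\mathcal M_G$ be the space of symmetric $n\times n$ matrices whose off-diagonal entries vanish at the non-edges of $G$. Let $J$ be the Jacobian of the learned dynamic variables with respect to the true ones.

Assumption 2 realizes every member of $\mathcal M_G$ as the Hessian, at a critical point, of a combination of log-likelihood ratios. This gives $\mathcal M_G\subseteq J^{\mathsf T}\mathcal M_{\hat G}J$. The dimension of $\mathcal M_G$ is $n+|\mathcal E(G)|$, so the selection criterion forces equality. Finally, $ww^{\mathsf T}$ lies in $\mathcal M_G$ exactly when $w$ is supported on a clique. Hence $J^{\mathsf T}$ matches the maximal cliques of the two graphs.

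**Example (Five-chain).** The maximal cliques of the path $1-2-3-4-5$ are its four edges. Consecutive edges meet in $\{2\}$, $\{3\}$, and $\{4\}$, which gives those three effect labels. The edges that omit $3$ cover $\{1,2,4,5\}$, which gives the read label of $3$. Corollary 1 (Appendix C.3) adds the read labels of $1$ and $5$, which Theorem 1 does not cover.

**What is simpler.** Table 1 lists the steps that are replaced. The static reduction, the use of connectedness, and the final transfer of labels follow the source's ideas. We reprove them in the shorter form needed here.

Table 1: **The two proofs compared.** Labels in the left column refer to the source.

| Source's proof | Present proof |
|---|---|
| Expansion involving second derivatives of the inverse encoder and of its log-Jacobian (Eq. B.10) | Neither term occurs for a ratio at a critical point |
| Three families of coefficient identities, then an argument excluding cancellation (Eqs. B.11–B.12) | One inclusion of vector spaces |
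| A permutation extracted from the determinant at each point and shown to be a graph isomorphism (Appendix B.4) | A comparison of dimensions |
| A case analysis of zero entries (Appendix B.5) | Rank-one matrices give the maximal cliques |
| Row and block inversion to pass from the inverse encoder to the encoder (Appendix C.1) | One intersection and one sum, for the encoder itself |

## 4 Conclusion

A sparsest candidate recovers each maximal clique of the union graph as a block, and both role guarantees follow from this one fact. It also explains the two ranges. A variable lies in $U_\Psi$ when the maximal cliques containing it have no other vertex in common. It lies in $U_{\rm sep}$ when, in addition, the maximal cliques omitting it cover all other vertices.

## References

Anonymous. Identifying what actions read and change in world models. Submitted to ICLR 2027, 2026.

Winfried Bruns and Joseph Gubeladze. Combinatorial invariance of Stanley–Reisner rings. *Georgian Mathematical Journal*, 3(4):315–318, 1996.

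Jan Draisma, Sonja Kuhnt, and Piotr Zwiernik. Groups acting on Gaussian graphical models. *The Annals of Statistics*, 41(4):1944–1969, 2013.

Shang Gao and Bernhard Sick. Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461, 2026.

Aapo Hyvärinen, Hiroaki Sasaki, and Richard E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019.

Ilyes Khemakhem, Diederik P. Kingma, Ricardo Pio Monti, and Aapo Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Gérard Letac and Hélène Massam. Wishart distributions for decomposable graphs. *The Annals of Statistics*, 35(3):1278–1323, 2007.

Zijian Li, Yifan Shen, Kaitao Zheng, Ruichu Cai, Xiangchen Song, Mingming Gong, Guangyi Chen, and Kun Zhang. On the identification of temporal causal representation with instantaneous dependence. In *ICLR*, 2025.

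Juan K. Lin. Factorizing multivariate function classes. In *Advances in Neural Information Processing Systems 10*, pp. 563–569, 1997.

John Milnor. *Morse Theory*. Princeton University Press, 1963.

Francesco Montagna. On the identifiability of causal graphs with multiple environments. arXiv preprint, 2025.

Ignavier Ng, Shaoan Xie, Xinshuai Dong, Peter Spirtes, and Kun Zhang. Causal representation learning from general environments under nonparametric mixing. In *AISTATS*, 2025. arXiv:2604.23800.

Julius von Kügelgen, Yash Sharma, Luigi Gresele, Wieland Brendel, Bernhard Schölkopf, Michel Besserve, and Francesco Locatello. Self-supervised learning with data augmentations provably isolates content from style. In *NeurIPS*, 2021.

Kun Zhang, Shaoan Xie, Ignavier Ng, and Yujia Zheng. Causal representation learning from multiple distributions: A general setting. In *ICML*, 2024. arXiv:2402.05052.

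## A Static reduction

Throughout Appendices A–C, assume the model and Assumptions 1 and 2, and fix a selected candidate.

**Notation.** The map $\Phi=\hat g_I^{-1}\circ g_I=(\beta,h)$ is a $C^2$ diffeomorphism from $\Omega$ onto $\hat\Omega$. The two models have the same logged law, so we may realize the learned variables as $(\hat S,\hat D_t)=\Phi(S,D_t)$.

Write $h_s=h(s,\cdot)$, and let $h_k$ be the $k$th component of $h$. The matrix $J(s,x)=(\partial h_k/\partial x_m)_{k,m}$ is continuous on $\Omega$, and $J^{\mathsf T}e_k=\nabla_xh_k$. For $B\subseteq[n]$, put $\mathbb R^B=\operatorname{span}\{e_k:k\in B\}$.

**Lemma 1 (Static reduction).** *We have $\beta(s,x)=b(s)$ for a continuous injection $b$. The matrix $J$ is invertible everywhere, and each $h_s$ is a $C^2$ diffeomorphism onto an open set.*

*Proof.* Almost surely $\beta(S,D_t)=\beta(S,D_{t+1})$, and $(S,D_t,D_{t+1})$ has an almost everywhere positive density. By continuity, $\beta(s,u)=\beta(s,x)$ for all $s,u,x$. Call this value $b(s)$.

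The Jacobian of $\Phi$ is now block triangular, so its diagonal block $J$ is invertible. Each $h_s$ is injective because $\Phi$ is, and is therefore a $C^2$ diffeomorphism onto an open set.

The candidate fiber over $\hat s$ is the disjoint union of the nonempty open sets $h_s(\mathcal D)$ with $b(s)=\hat s$. Connectedness allows at most one such $s$. □

## B Clique correspondence

**Lemma 2 (Clique correspondence).** *There is a bijection $Q\mapsto\hat Q$ from the maximal cliques of $G$ to those of $\hat G$ such that*
$$J(s,x)^{\mathsf T}\,\mathbb R^{\hat Q}=\mathbb R^{Q}\qquad\text{for all }Q\text{ and all }(s,x)\in\Omega.\tag{B.1}$$

We first recall a standard consequence of conditional independence (cf. Lin, 1997). Let $p$ be a density concentrated on an open set $O$, where it is positive and continuous. If coordinates $k\neq l$ are independent given the others, then $p(y)=\alpha(y_{-k})\gamma(y_{-l})$ almost everywhere, for some functions $\alpha,\gamma$. For each real $\tau$, it follows that
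$$p(y)\,p(y+\tau e_k+\tau e_l)=p(y+\tau e_k)\,p(y+\tau e_l)\tag{B.2}$$
for almost every $y$. By continuity, this holds whenever all four points lie in $O$. Thus the mixed second difference of $\log p$ vanishes, and so does that of any linear combination of such log densities. If the combination is $C^2$, dividing by $\tau^2$ and letting $\tau\to0$ shows that its $(k,l)$ derivative is zero.

*Proof of Lemma 2.*

**Log-likelihood ratios.** Conditioning on $(\hat S,\hat D_t,A_t)$ is the same as conditioning on $(S,D_t,A_t)$. The candidate kernel at the corresponding context is therefore the pushforward of $K_{s,a}(\cdot\mid u)$ by $h_s$.

Contexts have a positive density. By Fubini's theorem, for Lebesgue-almost every $s$ we have $s\in\mathcal S_0$, and there is a full-measure set $Z\subseteq\mathcal D\times\mathcal A$ on which $K$ is positive and $C^2$ and the conditional independences of both graphs hold. Fix such an $s$. For $z=(u,a)\in Z$, let $\ell_z$ and $\hat\ell_z$ be the true and candidate log densities.

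The change-of-variables factor does not depend on $z$, so
$$\ell_z-\ell_{z'}=(\hat\ell_z-\hat\ell_{z'})\circ h_s\qquad(z,z'\in Z).$$
Let $\mathcal F$ be the linear span of these differences. For $f\in\mathcal F$, both $f$ and $\hat f=f\circ h_s^{-1}$ are $C^2$. By Eq. (B.2), $\nabla^2f\in\mathcal M_G$ and $\nabla^2\hat f\in\mathcal M_{\hat G}$ everywhere.

**Hessians at a critical point.** Fix $x\in\mathcal D$ and write $J=J(s,x)$. By Assumption 2, no nonzero vector is orthogonal to all differences $v_{s,x}(z)-v_{s,x}(z')$ with $z,z'\in Z$. Hence $f\mapsto(\nabla f(x),\nabla^2f(x))$ maps $\mathcal F$ onto $\mathbb R^n\times\mathcal M_G$.

Given $M\in\mathcal M_G$, choose $f\in\mathcal F$ with $\nabla f(x)=0$ and $\nabla^2f(x)=M$. Then $\nabla\hat f(h_s(x))=0$, so the chain rule reduces to $M=J^{\mathsf T}\,\nabla^2\hat f(h_s(x))\,J$. Thus $\mathcal M_G\subseteq J^{\mathsf T}\mathcal M_{\hat G}J$. The two sides have dimensions $n+|\mathcal E(G)|$ and $n+|\mathcal E(\hat G)|$, so the selection criterion gives
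$$\mathcal M_G=J^{\mathsf T}\mathcal M_{\hat G}J.\tag{B.3}$$

**Rank-one matrices.** We have $ww^{\mathsf T}\in\mathcal M_G$ exactly when the support of $w$ is a clique of $G$, and likewise for $\hat G$. Since $J$ is invertible and $J^{\mathsf T}ww^{\mathsf T}J=(J^{\mathsf T}w)(J^{\mathsf T}w)^{\mathsf T}$, Eq. (B.3) yields
$$\bigcup_Q\mathbb R^Q=J^{\mathsf T}\bigcup_{Q'}\mathbb R^{Q'},$$
where $Q$ and $Q'$ run over the maximal cliques of $G$ and $\hat G$.

A real vector space is not a finite union of proper subspaces. The maximal linear subspaces contained in the left side are therefore the $\mathbb R^Q$, and those contained in the right side are the $J^{\mathsf T}\mathbb R^{Q'}$. The two lists coincide, so some bijection satisfies the equalities in Eq. (B.1) at $(s,x)$.

**One bijection works everywhere.** For each size-preserving bijection of maximal cliques, consider the set of points of $\Omega$ where those equalities hold. This set is closed in $\Omega$, since it is defined by $J_{km}=0$ for all $Q$, $k\in\hat Q$, and $m\notin Q$. These finitely many sets are disjoint because $J$ is invertible. We have shown that their union is dense, so it equals $\Omega$. Since $\Omega$ is connected, one of them is all of $\Omega$. □

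## C Role preservation

For distinct vertices $i$ and $r$,
$$r\in\Psi_G(i)\iff\text{every maximal clique containing }i\text{ contains }r.\tag{C.1}$$
Indeed, an intimate neighbor of $i$ can be added to any clique containing $i$. Conversely, the vertex $i$ and each edge at $i$ extend to maximal cliques. If all of these contain $r$, then $r$ is adjacent to $i$ and to every other neighbor of $i$.

We now prove Theorem 1, using that the invertible map $J^{\mathsf T}$ preserves intersections, sums, and dimensions of subspaces.

### C.1 Intersections give effect labels

Let $i\in U_\Psi$. By Eq. (C.1), $\bigcap_{Q\ni i}Q=\{i\}$. Intersecting Eq. (B.1) over these cliques shows that $\bigcap_{Q\ni i}\hat Q$ has exactly one element $j$, and that $\nabla_xh_j$ is everywhere a nonzero multiple of $e_i$. Set $\iota(i)=j$. This map does not depend on $s$, and it is injective because $\nabla_xh_j$ determines $i$.

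Since $\mathcal D$ is a product of intervals, $h_j(s,x)=T_{i,s}(x_i)$ with $T_{i,s}'$ nowhere zero. So $T_{i,s}$ is a diffeomorphism onto an interval, and
$$\hat p_j\big(T_{i,s}(x_i)\mid\Phi(s,u),a\big)=\frac{p_i(x_i\mid s,u,a)}{|T_{i,s}'(x_i)|}.$$
Outside that interval, $\hat p_j$ vanishes for every action. Neither $\Phi$ nor $T_{i,s}$ involves $a$, and $\Phi$ is onto $\hat\Omega$. Under Assumption 3(ii), both sides are therefore $C^1$ in $a$, and $\nabla_a\hat p_j\not\equiv0$ exactly when $\nabla_ap_i\not\equiv0$. This proves Eq. (1).

### C.2 Unions give read labels

Let $i\in U_{\rm sep}$ and $j=\iota(i)$. By Eq. (C.1), each $r\ne i$ lies in a maximal clique that omits $i$. Summing Eq. (B.1) over all maximal cliques that omit $i$ gives
$$J^{\mathsf T}\mathbb R^B=\mathbb R^{[n]\setminus\{i\}},\qquad B=\bigcup_{Q\not\ni i}\hat Q.\tag{C.2}$$
Thus $|B|=n-1$, and $j\notin B$ because $\partial h_j/\partial x_i\ne0$. So $B=[n]\setminus\{j\}$, and we can write $h_{-j}(s,x)=F_s(x_{-i})$. The map $F_s$ is injective because $h_s=(T_{i,s},F_s)$ is injective on $\mathcal D_i\times\mathcal D_{-i}$.

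By Lemma 1, $(s,x_{-i})\mapsto(b(s),F_s(x_{-i}))$ is a continuous injection, as is $\Phi$. Such maps have Borel inverses, since they send open Euclidean sets to countable unions of compact sets. Hence
$$\sigma(\hat S,\hat D_{t,-j})=\sigma(S,D_{t,-i}),\qquad\sigma(\hat S,\hat D_t)=\sigma(S,D_t).\tag{C.3}$$

The quantity $I(A_t;D_{t,i}\mid S,D_{t,-i})$ vanishes exactly when $A_t$ has the same conditional law given these two $\sigma$-fields. The same is true of $I(A_t;\hat D_{t,j}\mid\hat S,\hat D_{t,-j})$, so the two quantities vanish together.

If $i\notin S_{\rm read}$, then $A_t$ is a function of $(S,D_{t,-i})$ and of noise independent of $(S,D_t)$, so both vanish. If $i\in S_{\rm read}$, Assumption 3(i) makes both positive. This proves Eq. (2) and completes the proof of Theorem 1. □

### C.3 Two further consequences

Neither statement below is needed for Theorem 1.

**Remark 1 (The graphs are isomorphic).** By Eq. (B.1), the bijection $Q\mapsto\hat Q$ preserves the size of every intersection of maximal cliques. By inclusion–exclusion, it also preserves the number of vertices lying in exactly a given collection of them. Some permutation $\pi$ therefore satisfies $\pi(Q)=\hat Q$ for all $Q$. It is a graph isomorphism extending $\iota$, so the guarantee ranges can be read from $\hat G$, as in the source's Remark 1.

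**Corollary 1 (A larger read range).** *Let*
$$U_{\rm read}=\{i:\Psi_G(i)\subseteq U_\Psi\text{ and }i\notin\Psi_G(r)\text{ for all }r\ne i\}\supseteq U_{\rm sep}.$$
*The map $\iota$ extends to an injection on $U_\Psi\cup U_{\rm read}$, independent of the static value. Under Assumption 3(i), Eq. (2) holds with $U_{\rm read}$ in place of $U_{\rm sep}$.*

*Proof.* Let $i\in U_{\rm read}$. Equation (C.2) still holds, so $B$ omits exactly one index $j$, and $h_{-j}(s,x)=F_s(x_{-i})$. Set $\iota(i)=j$, which agrees with the earlier definition on $U_{\rm read}\cap U_\Psi=U_{\rm sep}$. By Eq. (C.2), $j$ determines $i$ within $U_{\rm read}$. Also $j\ne\iota(r)$ for $r\in U_\Psi\setminus\{i\}$, because invertibility of $J$ forces $\partial h_j/\partial x_i\ne0$. The extension is therefore injective.

If $Q\ni i$, then $\mathbb R^Q\not\subseteq\mathbb R^{[n]\setminus\{i\}}$, so $j\in\hat Q$. By Eqs. (B.1) and (C.1), $h_j$ depends only on $s$, $x_i$, and $x_{\Psi_G(i)}$.

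Suppose $F_s(w)=F_s(w')$. For each $r\in\Psi_G(i)$, the injective function $T_{r,s}(x_r)$ is a component of $F_s$, so $w_r=w'_r$. Completing $w$ and $w'$ by a common $x_i$ now gives the same value of $h_s$, so $w=w'$. Thus $F_s$ is injective, Eq. (C.3) holds, and the rest of Appendix C.2 applies. □

## D Related Work

Identification from changing distributions supplies the setting. Variation conditions on log-density derivatives, and the cancellation of the Jacobian between contexts, are standard in nonlinear ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020). Zhang et al. (2024) combine such a condition with Lin's (1997) criterion and edge minimality, and introduce intimate neighbors. Li et al. (2025) treat temporal data, and Ng et al. (2025) use third derivatives to orient edges. The closest work is Anonymous (2026), to which Theorem 1, its assumptions, and its two ranges are due. Its proof is the only earlier one we know. Lemma 1 shortens its static argument, whose first step parallels von Kügelgen et al. (2021).

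The transformation of a Hessian by congruence at a critical point is classical (Milnor, 1963). Montagna (2025) uses Hessians of log-likelihood differences at the mean of Gaussian sources to identify causal graphs. Gao & Sick (2026) compare peaks and curvatures of transition-density ratios to obtain affine identification. Here linear combinations of log ratios place a critical point at any chosen state, with any prescribed Hessian in $\mathcal M_G$.

The linear algebra also has precedents. Draisma et al. (2013) determine the group of congruences preserving $\mathcal M_G$, using the structure theory of algebraic groups. They record the equivalence in Eq. (C.1) and attribute the associated poset to Letac & Massam (2007). The union of clique subspaces is the zero set of the Stanley–Reisner ideal of the clique complex, so our rank-one step and Remark 1 are an elementary linear instance of the rigidity studied by Bruns & Gubeladze (1996). We invoke neither classification theorem. Our contribution is to combine these elementary ideas into Lemma 2 and to derive both role guarantees from it.

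## E Scope of the results

Theorem 1 and Corollary 1 concern population laws and exactly selected candidates. They give no guarantee for the source's finite-sample estimators, and we do not claim that their ranges are the largest possible. The source reports a Lean verification of its proof. The proof given here has not been machine-checked.
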